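# Wavelet deconvolution with Bernoulli convolution noises: an arithmetic dichotomy of convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Liu estimate a compactly supported Besov density and its derivatives at a polynomial rate under Fourier-oscillating noises. Their basic example, the uniform noise, is $\sum_{k\ge1}2^{-k}\varepsilon_k$ with independent fair bits $\varepsilon_k$. We ask what happens when the base 2 is replaced by a real number $\theta>1$. For every $\theta$, a linear wavelet estimator has $L^p$ risk at most of order $\exp(-c\sqrt{\ln n})$. For algebraic $\theta$, the minimal polynomial modulo 2 decides whether one can do better. If it has at least two odd coefficients, this rate is minimax up to the value of $c$. If it has exactly one, the minimax risk is $\exp(-(\ln n)^{1+o(1)})$. We prove a corresponding criterion for every finitely supported law of integer digits whose mask has no Liouville zero. When the real zeros of the mask are rational, we also obtain the upper bound $\exp(-c(\ln n)^{3/5})$ for almost every $\theta$.

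**Keywords:** Bernoulli convolution; Besov space; density deconvolution; Fourier-oscillating noises; minimax risk; wavelet estimation

## 1 Introduction and preliminary

In density deconvolution one observes
$$W_l=X_l+\delta_l\qquad(l=1,\dots,n),$$
where all the variables on the right are independent, the $X_l$ have an unknown density $f$, and the $\delta_l$ have a known law $\mu$. We write $f^{ft}(z)=\int f(x)e^{2\pi izx}dx$ and $\Phi=\mu^{ft}$.

The classical theory [1, 2] gives polynomial rates when $|\Phi(t)|\ge c(1+|t|)^{-\alpha}$. Delaigle and Meister [3] showed that support information on $f$ preserves these rates under the weaker, Fourier-oscillating condition
$$|\Phi(t)|\ge c\,|\sin(\pi t/\lambda)|^{\nu}(1+|t|)^{-\alpha}.\tag{1}$$
Guo and Liu [4] carried this over to derivatives, Besov balls and $L^p$ risk. Belomestny and Goldenshluger [5] allow finitely many arithmetic progressions of zeros; see also [6]. For general noises, Meister [7] obtains logarithmic rates for compactly supported densities.

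The model case of (1) is the uniform noise, whose binary digits are independent. This paper asks how much of the polynomial rate survives a change of base. Let
$$\delta=\sum_{k\ge1}\theta^{-k}\varepsilon_k,\qquad\theta>1,\tag{2}$$
where the digits $\varepsilon_k$ are i.i.d. and take finitely many non-negative integer values. With the *mask* $m(z)=Ee^{2\pi iz\varepsilon_1}$,
$$\Phi(z)=\prod_{k\ge1}m(\theta^{-k}z).$$
For fair bits, $\mu$ is a Bernoulli convolution, and it has a density for almost every $\theta\in(1,2)$ [8]. Its transform vanishes on all the progressions $\theta^k(\mathbb Z+\frac12)$, $k\ge1$. If no power of $\theta$ is rational, these are pairwise incommensurable, and the results of [3–6] do not apply.

Section 2 shows that the rate $\exp(-c\sqrt{\ln n})$, which is faster than every power of $\ln n$, is attainable for every noise (2). Section 3 contains the main result, a dichotomy for algebraic $\theta$. For fair bits it reads as follows, where $R_n$ is the minimax risk and $P\in\mathbb Z[x]$ is the primitive minimal polynomial of $\theta$:
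$$\lim_{n\to\infty}\frac{\ln\ln(1/R_n)}{\ln\ln n}=\begin{cases}1/2,&\text{if $P$ has at least two odd coefficients},\\ 1,&\text{if $P$ has exactly one odd coefficient}.\end{cases}\tag{3}$$
A polynomial rate would give the value 1 and a logarithmic rate the value 0. Some examples are:

| Type of base | Limit $1/2$ | Limit $1$ |
|---|---|---|
| Rational | $5/3$ | $3/2$ |
| Pisot number ($\mu$ singular) | $(1+\sqrt5)/2$ | $1+\sqrt3$ |
| Garsia number ($\mu$ has a bounded density [9]) | real root of $x^3-x-2$ | real root of $x^3-2x-2$ |

Section 4 proves that, for fair bits and other masks with rational real zeros, the slowest rate occurs only on a null set of bases.

The closest statistical precedent we know is due to Johnstone and Raimondo [10]. They show that Diophantine properties of the width of a boxcar affect deconvolution on the circle. Work on the transform of a Bernoulli convolution has mostly concerned its decay (e.g., [11, 12]), whereas we need to know how *small* it can be on an interval. We borrow four tools: inversion along a line in the complex plane [5], Erdős's use of traces of algebraic numbers [11], Skolem's $\ell$-adic method (see [13]), and the non-divergence estimate of Kleinbock and Margulis [14].

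### 1.1 Wavelets and Besov balls

Throughout, $d\ge0$ is an integer, $p,q,r\in[1,\infty]$, $s>1/r$ and $s'=s-(1/r-1/p)_+$. As in [4], $\mathcal B=B^{s+d}_{r,q}(a,b,L)$ is the set of densities supported in $[a,b]$ with $\|f\|_{B^{s+d}_{r,q}}\le L$. We assume that $\mathcal B$ contains a density $f_0$ of norm less than $L$, and set
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal B}E\|\hat f-f^{(d)}\|_p .$$
The notation $A\lesssim B$ means $A\le CB$, and $A\sim B$ means $A\lesssim B\lesssim A$. Positive constants $c,C$ may depend on the noise and on the parameters just listed. Statements about rates are for large $n$. For $x\ge1$, let $\ln^*x$ be the number of terms of the tower $1,e,e^e,\dots$ that do not exceed $x$.

Let $\varphi$ be a Meyer scaling function in the Schwartz class, so that $|\varphi^{ft}|\le1$ and $\operatorname{supp}\varphi^{ft}\subset[-1,1]$. Put $\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k)$ and $\Pi_jF=\sum_k\langle F,\varphi_{j,k}\rangle\varphi_{j,k}$. The following is standard [15, Chapter 2].

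**Lemma 1.1** *For $\sigma>0$, $j\ge0$ and $0\le i\le d$,*
$$\|(\Pi_jF-F)^{(i)}\|_p\lesssim2^{-j\sigma}\|F\|_{B^{\sigma+d}_{p,\infty}}.$$

### 1.2 The noise on a horizontal line

Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $m$ in $[0,1)$, repeated according to multiplicity. Then $\mathcal Z=\bigcup_i(\zeta_i+\mathbb Z)$ is the set of real zeros, and $0\notin\mathcal Z$. Since $m$ is a polynomial in $e^{2\pi iz}$, we can fix $y\in(0,1]$ such that $m$ has no other zero in $|\operatorname{Im}z|\le y$. By periodicity and compactness,
$$|m(z)|\sim\prod_{i=1}^\nu\operatorname{dist}(z,\zeta_i+\mathbb Z)\qquad(|\operatorname{Im}z|\le y).\tag{4}$$
Also $|m(z)|\le1$ for $\operatorname{Im}z\ge0$. Our rates will be read off from
$$D(T)=\max_{|t|\le T}\ln\frac1{|\Phi(t+iy)|}.$$

For $T\ge2$ put $N=\lceil\log_\theta T\rceil+N_0$. The constant $N_0$ is chosen so that $|\Phi(\theta^{-N}(t+iy))|\ge\frac12$ for $|t|\le T$. For such $t$,
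$$\prod_{k=1}^N|m(\theta^{-k}(t+iy))|\le2|\Phi(t+iy)|.\tag{5}$$
We count the small factors by
$$H(t,M)=\#\{1\le k\le N:\operatorname{dist}(\theta^{-k}t,\mathcal Z)\le e^{-M}\}.$$

**Lemma 1.2** *For $T\ge2$,*
$$D(T)\lesssim N+\max_{|t|\le T}\sum_{1\le M\le N\ln\theta}H(t,M),$$
*the sum being over integers $M$. In particular, $D(T)\lesssim(\ln T)^2$.*

*Proof* The distance from $\theta^{-k}(t+iy)$ to $\mathcal Z$ is at least $\max\{\operatorname{dist}(\theta^{-k}t,\mathcal Z),y\theta^{-N}\}$. Hence (4) gives
$$\ln\frac1{|m(\theta^{-k}(t+iy))|}\le C+\nu\,\#\{1\le M\le N\ln\theta:\operatorname{dist}(\theta^{-k}t,\mathcal Z)\le e^{-M}\}.$$
Sum over $k\le N$ and use (5). The last assertion follows from $H\le N$. □

## 2 Linear wavelet estimation

This section bounds $R_n$ from both sides in terms of $D$. Put
$$F(x)=e^{-2\pi yx}f(x),\qquad\Psi_n(z)=\frac1n\sum_{l=1}^ne^{2\pi izW_l}.$$
Then $E\Psi_n(t+iy)=F^{ft}(t)\Phi(t+iy)$, so
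$$\hat\alpha_{j,k}=\int\frac{\Psi_n(t+iy)}{\Phi(t+iy)}\,\overline{\varphi_{j,k}^{ft}(t)}\,dt$$
is an unbiased estimator of $\alpha_{j,k}=\langle F,\varphi_{j,k}\rangle$. We define
$$\hat f_j(x)=\mathbf 1_{[a,b]}(x)\Big(e^{2\pi yx}\sum_k\hat\alpha_{j,k}\varphi_{j,k}(x)\Big)^{(d)}.\tag{6}$$

**Lemma 2.1** *For $j\ge1$,*
$$\sup_{f\in\mathcal B}E\|\hat f_j-f^{(d)}\|_p\lesssim2^{-js'}+n^{-1/2}2^{j(d+1)}e^{D(2^j)}.$$

*Proof* By Leibniz's rule, it suffices to bound the derivatives of order $i\le d$ of $\Pi_jF-F$ and of $\sum_k(\hat\alpha_{j,k}-\alpha_{j,k})\varphi_{j,k}$ in $L^p[a,b]$.

The function $F$ is the product of $f$ with a fixed $C_c^\infty$ function, so $\|F\|_{B^{s+d}_{r,q}}\lesssim1$. If $r\le p$, use the embedding $B^{s+d}_{r,q}\subset B^{s'+d}_{p,\infty}$. If $r>p$, use $L^r[a,b]\subset L^p[a,b]$. In both cases Lemma 1.1 bounds the bias by $C2^{-js'}$.

For the stochastic part,
$$\sup_k|\hat\alpha_{j,k}-\alpha_{j,k}|\le2^{-j/2}e^{D(2^j)}\int_{|t|\le2^j}|\Psi_n(t+iy)-E\Psi_n(t+iy)|\,dt.$$
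The $W_l$ lie in a fixed bounded interval, so the integrand has expectation $O(n^{-1/2})$. Since $\sum_k|\varphi_{j,k}^{(i)}(x)|\lesssim2^{j(i+1/2)}$, the lemma follows. □

**Lemma 2.2** *One always has $R_n\gtrsim n^{-1}$. Moreover, with $\sigma=\lfloor s\rfloor+d+1$, there are constants $C_0,T_0>0$ such that $R_n\gtrsim T^{-\sigma}$ whenever $T\ge T_0$ and*
$$D(T)\ge\ln n+C_0\ln T\,\ln\ln T.\tag{7}$$

*Proof* Since $s>1/r$, the density $f_0$ is continuous, and so it is bounded away from zero near some point $x_0$. Choose a non-zero even function $\chi\ge0$ in $C_c^\infty$, with sufficiently small support, such that $|\chi^{ft}(u)|\lesssim e^{-\sqrt{|u|}}$. A Gevrey bump function will do. For $1\le t_0\le T$ put
$$h(x)=\chi(x-x_0)\sin\big(2\pi t_0(x-x_0)\big).$$
Then $\int h=0$ and $\|h\|_{B^{s+d}_{r,q}}\lesssim\|h\|_{W_r^\sigma}\lesssim T^\sigma$. Because $h$ is supported in a fixed interval, we also have $\|h^{(d)}\|_p\gtrsim\|h\|_1\gtrsim1$.

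Thus $f_1=f_0+\eta h$ belongs to $\mathcal B$ for $0<\eta\le cT^{-\sigma}$. The laws of the sample under $f_0$ and $f_1$ are at total variation distance at most $\frac12n\eta\|h*\mu\|_1$. By Le Cam's two-point inequality,
$$R_n\gtrsim\eta\qquad\text{if }\ n\eta\|h*\mu\|_1\le1.\tag{8}$$
The choice $t_0=T=1$, $\eta=c/n$ proves the first assertion.

Now assume (7). As $|\Phi(t+iy)|$ is even in $t$, the maximum defining $D(T)$ is attained at some $t_0\in[0,T]$. For $T_0$ large, $D(T)>D(1)$ and hence $t_0>1$. For real $u$,
$$\operatorname{dist}\big(\theta^{-k}(t_0+u),\zeta_i+\mathbb Z\big)\le\Big(1+\frac{|u|}y\Big)\operatorname{dist}\big(\theta^{-k}(t_0+iy),\zeta_i+\mathbb Z\big),$$
because the distance on the right is at least $y\theta^{-k}$. Together with (4) and (5), this gives
$$|\Phi(t_0+u)|\le C^N(1+|u|)^{\nu N}e^{-D(T)}.\tag{9}$$
The function $h*\mu$ is supported in a fixed interval. So Plancherel's formula and (9) yield
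$$\|h*\mu\|_1\lesssim\|\chi^{ft}\,\Phi(t_0+\cdot)\|_2\le e^{-D(T)+CN\ln N}.$$
If $C_0$ is large, (7) makes $\|h*\mu\|_1\le1/n$. Apply (8) with $\eta=cT^{-\sigma}$. □

**Theorem 2.1** *For every noise (2) there are $c_1,c>0$ such that, with $j=\lfloor c_1\sqrt{\ln n}\rfloor$,*
$$\sup_{f\in\mathcal B}E\|\hat f_j-f^{(d)}\|_p\lesssim\exp(-c\sqrt{\ln n}).$$

*Proof* By Lemma 1.2, $2^{j(d+1)}e^{D(2^j)}\le n^{1/4}$ when $c_1$ is small. Apply Lemma 2.1. □

**Remark 2.1** Here and below, the level $j$ depends only on $n$, $d$ and the noise. So the linear estimator (6) needs no knowledge of $s,r,q,p$ or $L$.

## 3 Estimation for algebraic bases

In this section $\theta>1$ is algebraic of degree $g$, with primitive minimal polynomial $P\in\mathbb Z[x]$. Let $K=\mathbb Q(\theta)\subset\mathbb R$, with ring of integers $\mathcal O$ and trace $\operatorname{Tr}$. Every $\mathbb Q$-linear map $K\to\mathbb Q$ has the form $\operatorname{Tr}(\gamma\,\cdot)$ with $\gamma\in K$.

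We call a prime $\ell$ *absorbing* if exactly one coefficient of $P$ is not divisible by $\ell$. By the Newton polygon (see [13]), $\ell$ is absorbing if and only if no root of $P$ in $\overline{\mathbb Q}_\ell$ has absolute value $|\cdot|_\ell$ equal to 1. Equivalently, $\operatorname{ord}_{\mathfrak l}\theta\ne0$ for every prime ideal $\mathfrak l$ of $\mathcal O$ above $\ell$.

We call a zero $\zeta\in\mathcal Z$ *resonant* if it is rational and its reduced denominator has no absorbing prime factor.

**Lemma 3.1** *If $m$ has a resonant zero, then $D(T)\gtrsim(\ln T)^2$ for large $T$.*

*Proof* Let $\zeta$ be resonant with denominator $Q$. For each prime $\ell\mid Q$ choose $\mathfrak l$ above $\ell$ with $\operatorname{ord}_{\mathfrak l}\theta=0$. Let $\mathfrak a$ be a product of powers of these ideals, high enough that $\mathfrak a\cap\mathbb Z\subset Q\mathbb Z$.

The rule $u\mapsto u\zeta$ defines a homomorphism from the image of $\mathbb Z$ in $\mathcal O/\mathfrak a$ to $\mathbb Q/\mathbb Z$. It extends to the additive group $\mathcal O/\mathfrak a$, since $\mathbb Q/\mathbb Z$ is divisible. It then lifts to an additive map $\mathcal O\to\mathbb Q$, since $\mathcal O$ is free. Hence there is $\gamma\in K$ with
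$$\operatorname{Tr}(\gamma\beta)\in\zeta+\mathbb Z\qquad\text{for all }\beta\in1+\mathfrak a.\tag{10}$$

The denominator ideal of $\theta$ is coprime to $\mathfrak a$, so it contains some $A\equiv1\pmod{\mathfrak a}$. Then $B=A\theta$ lies in $\mathcal O$ and is invertible modulo $\mathfrak a$. Fix $\tau\ge1$ with $B^\tau\equiv1\pmod{\mathfrak a}$. If $g\ge2$, Dirichlet's unit theorem provides a unit $\omega$ whose images under all embeddings of $K$ other than the identity have modulus less than 1. Replacing $\omega$ by a power, we may assume $\omega\equiv1\pmod{\mathfrak a}$. If $g=1$, put $\omega=1$.

Fix a large integer $J$. For integers $w\ge1$ and $0\le k\le w$ with $\tau\mid k$, set
$$\beta_k=\omega^{Jw}A^w\theta^k=\omega^{Jw}A^{w-k}B^k\in1+\mathfrak a.$$
The difference $\operatorname{Tr}(\gamma\beta_k)-\gamma\beta_k$ is the sum of the other $g-1$ images of $\gamma\beta_k$. So it has modulus at most $e^{-w}$ once $J$ is large, independently of $w$. By (10), $\operatorname{dist}(\gamma\beta_k,\mathcal Z)\le e^{-w}$.

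Let $t=\gamma\omega^{Jw}A^w\theta^{2w}$. Then $|t|\le e^{Cw}$ and $\theta^{-(2w-k)}t=\gamma\beta_k$. Therefore
$$\big|m\big(\theta^{-(2w-k)}(t+iy)\big)\big|\lesssim e^{-w}+\theta^{-w}$$
for at least $w/\tau$ values of $k$. All other factors of $\Phi(t+iy)$ have modulus at most 1. Thus $D(e^{Cw})\gtrsim w^2$ for large $w$, and the lemma follows because $D$ is non-decreasing. □

For the converse we must show that, without resonance, few of the points $\theta^{-k}t$ can be very close to $\mathcal Z$. We start with a quantitative form of Skolem's argument.

**Lemma 3.2** *Let $\lambda_1,\dots,\lambda_\kappa\in\overline{\mathbb Q}_\ell$ be distinct, with $|\lambda_i-1|_\ell\le\ell^{-\kappa^2-2}$. There is $c>0$ such that, for all $c_i\in\overline{\mathbb Q}_\ell$ and all integers $k_1<\dots<k_\kappa$,*
$$\max_l\Big|\sum_ic_i\lambda_i^{k_l}\Big|_\ell\ge c\,(1+k_\kappa-k_1)^{-\kappa^2}\max_i|c_i|_\ell .$$

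*Proof* The $\ell$-adic logarithms $x_i=\log\lambda_i$ are distinct and satisfy $|x_i|_\ell\le\ell^{-\kappa^2-2}$. Expanding $\lambda_i^k=\exp(x_ik)$ and using the Cauchy–Binet formula,
$$\det(\lambda_i^{k_l})=\sum_{0\le u_1<\dots<u_\kappa}\frac{\det(x_i^{u_j})\det(k_l^{u_j})}{u_1!\cdots u_\kappa!}.$$
Let $V$ denote the Vandermonde determinant. The term with $u_j=j-1$ has absolute value at least $|V(x)V(k)|_\ell$.

Any other term has $v=\sum_j(u_j-j+1)\ge1$. Its two determinants are $V(x)$ and $V(k)$ times a Schur polynomial, which is homogeneous of degree $v$ with integer coefficients. Since $|1/u!|_\ell\le\ell^u$, the term has absolute value at most
$$|V(x)V(k)|_\ell\;\ell^{-(\kappa^2+2)v}\,\ell^{v+\kappa^2}<|V(x)V(k)|_\ell.$$
A non-zero integer $u$ satisfies $|u|_\ell\ge1/|u|$. Consequently
$$|\det(\lambda_i^{k_l})|_\ell\ge|V(x)|_\ell\,(1+k_\kappa-k_1)^{-\kappa^2}.$$
All cofactors have absolute value at most 1, so Cramer's rule completes the proof. □

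**Lemma 3.3** *The following bounds hold uniformly over all $\mathbb Q$-linear maps $\Lambda:K\to\mathbb Q$.*

(i) $\#\{k\in\mathbb Z:\Lambda(\theta^k)=1\}\lesssim1$.

(ii) *If $\ell$ is absorbing and $w\ge1$, then* $\#\{0\le k\le w:|\Lambda(\theta^k)|_\ell=1\}\lesssim\ln^*w$.

*Proof* For any prime $\ell$ we can write $\Lambda(\theta^k)=\sum_{i=1}^g\gamma_i\theta_i^k$, where the $\theta_i$ are the roots of $P$ in $\overline{\mathbb Q}_\ell$. We shall use that an element of $\overline{\mathbb Q}_\ell$ of absolute value 1 has powers arbitrarily close to 1.

(i) Take $\ell$ dividing neither the leading nor the constant coefficient of $P$. Then all $|\theta_i|_\ell=1$, and we can fix $\tau\ge1$ with $|\theta_i^\tau-1|_\ell\le\ell^{-(g+1)^2-2}$ for all $i$. No $\theta_i^\tau$ equals 1, since $\theta>1$. On a class $k=k_0+\tau k'$, the sequence $\Lambda(\theta^k)-1$ is a combination of at most $g+1$ distinct exponentials in $k'$, in which $1^{k'}$ has coefficient $-1$. By Lemma 3.2 it has at most $g$ zeros in that class.

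(ii) Fix $\tau\ge1$ such that $|(\theta_i/\theta_j)^\tau-1|_\ell\le\ell^{-g^2-2}$ whenever $|\theta_i|_\ell=|\theta_j|_\ell$. Pass to a class modulo $\tau$ and collect equal exponentials. It then suffices to count the integer solutions $k\in[0,w]$ of
$$\Big|\sum_{i\ge1}c_i\lambda_i^k\Big|_\ell=1,\tag{11}$$
where the $c_i$ are non-zero and the $\lambda_i$ are distinct members of the fixed set $\{\theta_1^\tau,\dots,\theta_g^\tau\}$.

Consider the affine functions
$$\phi_0(x)=0,\qquad\phi_i(x)=\ln|c_i|_\ell+x\ln|\lambda_i|_\ell\quad(i\ge1).$$
As $\ell$ is absorbing, only $\phi_0$ has slope zero. Remove from $(0,w)$ the points where two of these functions with different slopes meet. Boundedly many open intervals remain. Let $I$ be one of them that contains a solution of (11).

The functions $\phi_i$ keep the same order throughout $I$. The largest is not $\phi_0$, for otherwise every term in (11) would have absolute value less than 1. Say it is $\phi_1$. If $\phi_i$ has a different slope from $\phi_1$, which includes $i=0$, then
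$$\phi_1(x)-\phi_i(x)\ge c_*\operatorname{dist}(x,\partial I)\qquad(x\in I),$$
where $c_*>0$ is the least non-zero difference of possible slopes. By the ultrametric inequality, every solution $k\in I$ of (11) satisfies
$$\Big|\sum_{i:\ |\lambda_i|_\ell=|\lambda_1|_\ell}\frac{c_i}{c_1}\Big(\frac{\lambda_i}{\lambda_1}\Big)^k\Big|_\ell\le e^{-c_*\operatorname{dist}(k,\partial I)}.\tag{12}$$

Put $c'=c_*/(2g^2)$. Suppose that the left or the right half of $I$ contains $g$ solutions whose distances from $\partial I$ lie in $[\Delta,e^{c'\Delta}]$. The sum in (12) has at most $g$ terms, and one of its coefficients is 1. So Lemma 3.2 gives
$$(1+e^{c'\Delta})^{-g^2}\lesssim e^{-c_*\Delta}.$$
This is false for $\Delta\ge\Delta_0$, where $\Delta_0$ is a constant independent of the $c_i$.

Define $\Delta_{j+1}=e^{c'\Delta_j}$. If $\Delta_0$ is large, then $c'\Delta_{j+1}/2\ge\exp(c'\Delta_j/2)$, so $\Delta_j>w$ after $O(\ln^*w)$ steps. Each range $[\Delta_j,\Delta_{j+1}]$ of distances contributes fewer than $2g$ solutions, and the distances below $\Delta_0$ contribute $O(1)$. □

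Recall that an irrational $\zeta$ is not a Liouville number exactly when $\operatorname{dist}(v\zeta,\mathbb Z)\ge c|v|^{-C}$ for some $c,C>0$ and all integers $v\ne0$.

**Lemma 3.4** *Suppose that no real zero of $m$ is resonant or a Liouville number. There is $C_1$ such that, for all real $x$ and all integers $w\ge1$,*
$$\#\{0\le k\le w:\operatorname{dist}(x\theta^k,\mathcal Z)\le e^{-C_1w}\}\lesssim\ln^*w .$$

*Proof* It suffices to fix a zero $\zeta$ and to count
$$S=\{0\le k\le w:\operatorname{dist}(x\theta^k,\zeta+\mathbb Z)\le e^{-C_1w}\}.$$
Choose $S_0\subset S$ such that $\{\theta^l:l\in S_0\}$ is a basis of the $\mathbb Q$-span of $\{\theta^k:k\in S\}$. Then $|S_0|\le g$. If $A_0$ is the leading coefficient of $P$, the numbers $A_0^w\theta^k$, $0\le k\le w$, have integer coordinates of size at most $e^{Cw}$ in the basis $1,\theta,\dots,\theta^{g-1}$. By Cramer's rule, each $k\in S\setminus S_0$ satisfies a relation with integer coefficients
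$$v_k\theta^k=\sum_{l\in S_0}v_l\theta^l,\qquad v_k\ne0,\qquad|v_k|+\sum_{l\in S_0}|v_l|\le e^{C_2w},\tag{13}$$
where $C_2$ depends only on $\theta$.

Suppose first that $\zeta$ is rational with reduced denominator $Q$. By hypothesis, an absorbing prime $\ell$ divides $Q$. For $k\in S$ there is an integer $u_k\equiv Q\zeta\pmod Q$ with $|Qx\theta^k-u_k|\le Qe^{-C_1w}$. In particular, $\ell\nmid u_k$. By (13),
$$\Big|v_ku_k-\sum_{l\in S_0}v_lu_l\Big|\le Qe^{(C_2-C_1)w}<1$$
when $C_1$ is large, so this integer is zero. Hence a linear map $\Lambda:K\to\mathbb Q$ with $\Lambda(\theta^l)=u_l$ on $S_0$ has $\Lambda(\theta^k)=u_k$ on all of $S$. Lemma 3.3(ii) gives $|S|\lesssim\ln^*w$.

Suppose next that $\zeta$ is irrational. By (13), the integer $v=v_k-\sum_{l\in S_0}v_l$ satisfies
$$|v|\le e^{C_2w},\qquad\operatorname{dist}(v\zeta,\mathbb Z)\le e^{(C_2-C_1)w}.$$
As $\zeta$ is not a Liouville number, $v=0$ when $C_1$ is large. Hence a linear map with $\Lambda(\theta^l)=1$ on $S_0$ has $\Lambda(\theta^k)=1$ on $S$. Lemma 3.3(i) gives $|S|\lesssim1$. □

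We can now prove the main result.

**Theorem 3.1** *Let the noise be given by (2), with $\theta>1$ algebraic.*

(i) *If $m$ has a resonant zero, then*
$$\exp(-C\sqrt{\ln n})\lesssim R_n\lesssim\exp(-c\sqrt{\ln n}).$$

(ii) *If no real zero of $m$ is resonant or a Liouville number, then*
$$n^{-1}\lesssim R_n\lesssim\exp\Big(-\frac{c\ln n}{\ln\ln n\cdot\ln^*n}\Big).$$

*Both upper bounds are attained by the linear estimator (6).*

*Proof* (i) The upper bound is Theorem 2.1. Take $\ln T=C_3\sqrt{\ln n}$. By Lemma 3.1, $D(T)\ge2\ln n$ if $C_3$ is large. So (7) holds for large $n$, and Lemma 2.2 gives the lower bound.

(ii) The lower bound is in Lemma 2.2. For $C_1\le M\le N\ln\theta$, put $w=\lfloor M/C_1\rfloor$ and cover $\{1,\dots,N\}$ by $O(N/M)$ blocks of $w+1$ consecutive integers. Applying Lemma 3.4 to each block gives
$$H(t,M)\lesssim\frac NM\ln^*N.$$
This is trivially true for $1\le M<C_1$ as well. By Lemma 1.2,
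$$D(T)\lesssim\ln T\cdot\ln\ln T\cdot\ln^*T\tag{14}$$
for large $T$. Take $j=\lfloor c_1\ln n/(\ln\ln n\cdot\ln^*n)\rfloor$ with $c_1$ small. Then $2^{j(d+1)}e^{D(2^j)}\le n^{1/4}$, and Lemma 2.1 finishes the proof. □

**Corollary 3.1** *For fair bits and algebraic $\theta>1$, case (i) holds if $P$ has at least two odd coefficients, and case (ii) holds otherwise. In particular, (3) is true.*

*Proof* Here $m(z)=(1+e^{2\pi iz})/2$, so $\mathcal Z=\frac12+\mathbb Z$. The zero $\frac12$ is resonant exactly when 2 is not absorbing. □

**Remark 3.1** If the digit probabilities are algebraic numbers, then $e^{2\pi i\zeta}$ is algebraic for every $\zeta\in\mathcal Z$. For irrational $\zeta$ of this kind, Baker's theorem [16, Theorem 3.1] gives $\operatorname{dist}(v\zeta,\mathbb Z)\ge c|v|^{-C}$ for all integers $v\neq0$. So Theorem 3.1 classifies all noises (2) with an algebraic base and algebraic probabilities.

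**Remark 3.2** The slow rate does not require multiple zeros or a singular noise. Take fair bits and the real root of $x^3-x-2$. Then $\mu$ has a bounded density [9]. All zeros of $\Phi$ are simple, because the conjugates of $\theta$ have unequal moduli and so no power of $\theta$ is rational. Nevertheless, no estimator converges at a polynomial rate.

## 4 Estimation for almost all bases

For fair bits, both classes in Theorem 3.1 are dense in $(1,\infty)$. The first contains the ratios of two odd integers, and the second contains the ratios of an even and an odd integer. We now show that the slow rate is exceptional in the sense of Lebesgue measure.

The next lemma is the polynomial case of the theorem of Kleinbock and Margulis [14, Theorem 5.2, with Lemma 3.1 and Proposition 3.2]. The norm $\|\cdot\|$ is the maximum norm in the standard basis of each exterior power.

**Lemma 4.1** *There is an absolute constant $C_4\ge1$ with the following property. Let $G(z)$, $z\in\mathbb R$, be a real $k\times k$ matrix of determinant $\pm1$ whose minors are polynomials of degree at most $w$, where $w\ge1$. Suppose that $\sup_{|z|<1}\|G(z)\mathbf v\|\ge1$ for every non-zero $\mathbf v\in\bigwedge^j\mathbb Z^k$, $1\le j\le k$. Then, for $0<\eta\le1/k$,*
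$$\operatorname{Leb}\big\{z\in(-1,1):\|G(z)\mathbf u\|<\eta\text{ for some }\mathbf u\in\mathbb Z^k\setminus\{0\}\big\}\le w\,C_4^k\,(k\eta)^{1/w}.$$

**Lemma 4.2** *Suppose $\mathcal Z\subset Q^{-1}\mathbb Z$ for an integer $Q\ge1$. There is a constant $C_5$ such that almost every $\theta>1$ has the following property. For all integers $w\ge w_0(\theta)$ and all real $x$, with $M=C_5w^2$,*
$$\#\{0\le k\le w:\operatorname{dist}(x\theta^{-k},\mathcal Z)\le e^{-M}\}\le2+\frac2M\ln\big(Q(|x|+1)\big).$$

*Proof* Put $Y=e^{M/2}$, so that $Y\ge2^w$ if $C_5\ge2$. For a pattern of integers $1\le k_1<\dots<k_\kappa\le w$, define a matrix of determinant $\pm1$ by
$$G(z)(u_0,\dots,u_\kappa)=\big(Y^{-\kappa}u_0,\ Y(z^{k_1}u_0-u_1),\ \dots,\ Y(z^{k_\kappa}u_0-u_\kappa)\big).$$
Only one column depends on $z$, so all minors have degree at most $w$.

We check the remaining hypothesis of Lemma 4.1. It is clear for $j=\kappa+1$. Let $j\le\kappa$, and let $\mathbf v=(v_I)$ be a non-zero integer $j$-vector. For $I\subset\{1,\dots,\kappa\}$ with $|I|=j$, the $I$-th coordinate of $G(z)\mathbf v$ is
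$$\pm Y^j\Big(v_I+\sum_{i\in I}\pm z^{k_i}\,v_{I\cup\{0\}\setminus\{i\}}\Big).$$
Every coordinate of $\mathbf v$ occurs in one of these expressions, and the exponents in each are distinct. So one bracket is a non-zero integer polynomial of degree at most $w$. By Chebyshev's extremal theorem, its maximum modulus on $[-1,1]$ is at least $2^{-w}$. This verifies the hypothesis.

For large $w$, apply Lemma 4.1 with $\eta=3Q/Y$ to each of the at most $2^w$ patterns. The exceptional values of $z$ have total measure at most
$$2^w\,w\,C_4^{w+1}\big(3Q(w+1)\big)^{1/w}e^{-C_5w/2},$$
which is summable in $w$ when $C_5$ is large. By the Borel–Cantelli lemma, for almost every $\theta$, all large $w$ and all patterns,
$$\|G(1/\theta)\mathbf u\|\ge3Q/Y\qquad(\mathbf u\in\mathbb Z^{\kappa+1}\setminus\{0\}).\tag{15}$$

Let the set to be counted be $\{k_0,k_0+k_1,\dots,k_0+k_\kappa\}$, in increasing order. We may assume $\kappa\ge1$. For its elements $k$, choose integers $u_0,\dots,u_\kappa\in Q\mathcal Z$ within $Qe^{-M}$ of $Qx\theta^{-k}$. Since $0\notin\mathcal Z$,
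$$0<|u_0|\le Q(|x|+1),\qquad Y|\theta^{-k_i}u_0-u_i|\le2Q/Y\quad(1\le i\le\kappa).$$
So (15) forces $Y^{-\kappa}|u_0|\ge3Q/Y$. Hence $(\kappa-1)M/2\le\ln|u_0|$, which is the required bound. □

**Theorem 4.1** *Fix a digit law whose mask has only rational real zeros. For almost every $\theta>1$ there are $c_1,c>0$ such that, with $j=\lfloor c_1(\ln n)^{3/5}\rfloor$,*
$$R_n\le\sup_{f\in\mathcal B}E\|\hat f_j-f^{(d)}\|_p\lesssim\exp\big(-c(\ln n)^{3/5}\big).$$

*Proof* Take $\theta$ as in Lemma 4.2, $T$ large and $|t|\le T$. For $N^{2/3}\le M\le N\ln\theta$, put $w=\lfloor\sqrt{M/C_5}\rfloor$, so that $M/4\le C_5w^2\le M$. Cover $\{1,\dots,N\}$ by $O(N/\sqrt M)$ blocks of $w+1$ consecutive positive integers. By Lemma 4.2, each block contributes $O(N/M)$ to $H(t,M)$. Thus $H(t,M)\lesssim N^2M^{-3/2}$.

For smaller $M$ we use $H\le N$. Lemma 1.2 now gives
$$D(T)\lesssim N^{5/3}+N^2\sum_{M\ge N^{2/3}}M^{-3/2}\lesssim(\ln T)^{5/3}.$$
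For small $c_1$ we have $2^{j(d+1)}e^{D(2^j)}\le n^{1/4}$, and Lemma 2.1 applies. □

**Remark 4.1** The limit in (3) need not exist for transcendental bases. Take fair bits. For fixed $T$, the quantity $D(T)$ is continuous in $\theta$. Hence, for each integer $i\ge2$, the sets
$$\{\theta:D(2^j)>j^{2-1/i}\text{ for some }j\ge i\},\qquad\{\theta:D(2^j)<j^{1+1/i}\text{ for some }j\ge i\}$$
are open. They are dense by Lemma 3.1 and (14), so their intersection over all $i$ is residual. For $\theta$ in this intersection, apply Lemma 2.2 with $T=2^j$ and $n=\lceil\exp(\frac12j^{2-1/i})\rceil$, and Lemma 2.1 with $n=\lceil\exp(Cj^{1+1/i})\rceil$ for a large constant $C$. Together with Theorem 2.1 and $R_n\gtrsim n^{-1}$, this shows that the ratio in (3) has lower limit $1/2$ and upper limit 1.

**Remark 4.2** Three questions are left open. We do not know whether the rate in Theorem 3.1(ii) is always polynomial, even for fair bits and $\theta=3/2$. We have not determined the constant in the exponent in Theorem 3.1(i). Finally, we do not claim that the exponent $3/5$ in Theorem 4.1 is sharp.
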